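# A Polynomial-Time Approximation Scheme for Data Broadcast with Non-Uniform Transmission Times on Any Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data broadcast problem, a server transmits messages forever on $C$ channels, and minimizes the average waiting time of a request plus the transmission cost per unit of time. For messages of different lengths, Kenyon and Schabanel gave a 3-approximation on one channel. We give a randomized polynomial-time approximation scheme for arbitrary rational lengths, popularities and costs, with the number of channels part of the input. The guarantee is on the expected cost, and the schedule is returned in a compact form from which it is generated on the fly. For any fixed number of channels, the scheme is deterministic and its schedule is periodic.

## 1 Introduction

### 1.1 Motivation

A broadcast server does not see the requests of its clients. It follows a schedule fixed in advance, and each client waits until the message it wants begins. The same model describes the recurrent maintenance of machines by several operators [3].

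The problem is hardest when the lengths differ and there are several channels. A long transmission takes one channel away from all shorter messages. These then compete for fewer channels, and the effect repeats at each smaller time scale. The cost can be dominated by the rare moments at which transmissions of many different scales run together. This paper treats that general case.

### 1.2 Problem definition

We use the model of Kenyon and Schabanel [8]. There are $C$ channels and $m$ messages. Message $M_j$ has a length $\ell_j>0$, a request probability $p_j$ and a broadcast cost $c_j\ge0$. Time is continuous and broadcasts are not preempted. A message may be in progress on several channels at once.

A request for $M_j$ waits until the next broadcast of $M_j$ *starts*. For a schedule $S$, $\mathrm{COST}(S)$ is the long-run average waiting time plus the long-run broadcast cost per unit of time, both taken as upper limits. Its infimum is $\mathrm{OPT}$.

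### 1.3 Background

For unit lengths, Ammar and Wong [1] introduced the basic convex lower bound, and Bar-Noy, Bhatia, Naor and Schieber [3] obtained constant ratios. Kenyon, Schabanel and Young [9] then gave an approximation scheme. It requires unit lengths, bounded costs and a constant number of channels.

For arbitrary lengths, Kenyon and Schabanel [8] proved *NP*-hardness and gave a 3-approximation for $C=1$. They also showed [8, Lemma 5] that
$$\mathrm{OPT}\ \ge\ \mathrm{LB}_0=\min\Big\{\sum_j \frac{p_j\tau_j}{2}+\frac{c_j}{\tau_j}\ :\ \tau>0,\ \sum_j\frac{\ell_j}{\tau_j}\le C\Big\},$$
and that $\mathrm{OPT}/\mathrm{LB}_0$ is unbounded for every $C$. Their remedy, a second bound that charges a broadcast for the requests it blocks, is specific to one channel. We know of no earlier constant ratio for arbitrary lengths on several channels.

Related work treats preemptive broadcast [12], perfectly periodic schedules on parallel servers [4], and the approximation of pinwheel scheduling [10].

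### 1.4 The results

Our main result, Theorem 11, replaces the ratio 3 of [8] by $1+\varepsilon$ and removes the restriction to one channel. As in [8], the guarantee is in expectation and the schedule is generated on the fly. For fixed $C$, no randomness is needed (Corollary 12). The running time is polynomial for each fixed $\varepsilon$, but its exponent grows very fast with $1/\varepsilon$.

The proof has three parts.

First, we give a recursive formula for the cost of keeping $r$ channels busy for a time $T$. It extends the blocking bound of [8] to every depth, and for small $r$ it is nearly exact whenever that cost is large. It also gives each message a *cap*, roughly the number of channels that messages at least as long can afford to hold together.

Second, we schedule the messages of bounded cap. Their exceptional broadcasts are replaced by events of duration zero, priced by the formula. The resulting problem is solved by dynamic programming over time scales.

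Third, the messages of large cap are broadcast periodically with random phases. They give way whenever the rest of the schedule needs their channels.

Several tools are borrowed. Stretching time to insert negligible messages, and isolating a cheap intermediate class by the pigeonhole principle, were used for this problem in [9]. We also use shifted grids [2, 7], rate-monotonic priorities [11], packing of divisible sizes [6], and a counting argument like that of [5].

### 1.5 Organization of the paper

Section 2 fixes the notation. Section 3 defines the formula and proves lower and upper bounds in terms of it. Section 4 treats the problem with zero-duration events. Section 5 adds the periodic broadcasts and proves the theorem. The appendices contain two elementary proofs and the analysis of the running time.

## 2 Definitions and Notations

**The input.** All data are rational. We discard the messages with $p_j=0$. We do not require $\sum_jp_j=1$, so that all $p_j$ and $c_j$ can be scaled by a common factor. Logarithms are binary.

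**Jobs.** A *job* $J$ is one broadcast, seen as a half-open interval of length $\ell_J$. The *volume* of a set of jobs is their total length. A set of jobs is feasible if and only if at most $C$ of them run at any time, since each job can take any free channel when it starts.

**Blocks.** A *block* is a finite feasible set of jobs inside an interval. The *services* of $M_j$ are the starting times of its jobs. A pair of times $t<t'$ is *open* for $M_j$ if $(t,t')$ contains no service of $M_j$. The waiting time at $t$ is then the measure of the set of $t'$ forming an open pair with $t$. For an interval $I$, let
$$\Omega(I)=\sum_jp_j\cdot\operatorname{area}\{(t,t')\in I^2\text{ open for }M_j\}.$$
This quantity is superadditive on disjoint intervals. The *cost* of a block on $I$ is $\Omega(I)$ plus the broadcast costs of its jobs. We use three simple facts.

- **(F1)** If $M_j$ has $n$ services in $I$, its open pairs with both ends in a given subset of measure $T$ have area at least $T^2/(2(n+1))$.
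- **(F2)** Moving each service by at most $d$ increases the area of the open pairs in $I$ by at most $2d|I|$. Indeed, if $(t,t')$ is open afterwards and $t'-t>2d$, then $(t+d,t'-d)$ was open before.
- **(F3)** $(g+y)^2\le(1+\varepsilon)g^2+2y^2/\varepsilon$.

**Constants.** We take $\varepsilon$ to be a sufficiently small power of $1/2$, and prove the ratio $1+O(\varepsilon)$. The notation $O(\cdot)$ hides absolute constants, and $O_\varepsilon(\cdot)$ hides functions of $\varepsilon$. We choose three powers of two, in this order:

- $\kappa$, large in terms of $\varepsilon$;
- $b$, large in terms of $\varepsilon$ and $\kappa$;
- the horizon $H$, large in terms of the instance, but with polynomially many bits.

Let $\langle y\rangle$ be the least number $a2^e\ge y$ with $a,e$ integers and $\kappa^2\le a<2\kappa^2$. We call $a$ its *mantissa*. Note that $\langle y\rangle\le(1+\kappa^{-2})y$.

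## 3 Technical results

### 3.1 Reductions

Suppose $C\ge m/\varepsilon$. Take a near-optimal rational solution $\tau$ of $\mathrm{LB}_0$, and broadcast $M_j$ with period $\tau_j/(1-\varepsilon)$ on channels of its own. This uses at most $(1-\varepsilon)C+m\le C$ channels and costs at most $(1+O(\varepsilon))\mathrm{OPT}$. From now on, $C<m/\varepsilon$.

The optimum lies between $\mathrm{LB}_0$ and the cost of round robin. By trying polynomially many scalings of the $p_j$ and $c_j$, we may therefore assume $1/4\le\mathrm{OPT}\le1/2$. The bound $\mathrm{LB}_0$ then gives
$$\sum_j\sqrt{p_jc_j}\le1.\tag{1}$$

We replace each length by $\langle\ell_j\rangle$, and write $\ell_j=a_ju_j$ with $a_j$ the mantissa. The symbol $\mathrm{OPT}$ keeps its original meaning. A schedule for the new lengths is feasible for the old ones.

In the lower bounds we let services come slightly early. In an *aligned block*, each job of $M_j$ starts at a multiple of $u_j$. Its service, which is what $\Omega$ counts, is a specified time at most $u_j$ before its start.

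**Lemma 1 (Reference block)** *Let $Y>0$ and let $H$ be large enough. For each $\xi\in[0,Y]$ there is an aligned block $S_\xi$ on $[0,H]$ of cost at most $(\mathrm{OPT}+O(\varepsilon))H\le H$. These blocks have the same list of jobs, and each job $J$ lies in the translate by $\xi$ of a fixed interval of length at most $2\ell_J$.*

*Proof.* See Appendix A. □

Order the jobs of an aligned block by decreasing length, breaking ties arbitrarily. Cut each job of $M_j$ into *pieces* of length $u_j$. An earlier job in this order either covers such a piece or misses it. The *depth* of a piece of $J$ is the number of jobs covering it among $J$ and its predecessors. Distinct pieces of equal depth are disjoint.

### 3.2 Lower bounds

Let
$$\varphi(p,\pi,T)=\min_{n\in\mathbb N}\Big(\frac{pT^2}{2(n+1)}+n\pi\Big).$$
This is the cost of one message of weight $p$ over a time $T$, when each service has price $\pi$. Clearly $\varphi(p,\pi,2T)\le4\varphi(p,\pi,T)$.

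**Lemma 2 (One message)** *Let $\tau=\sqrt{\pi/p}$.*

*(a) $\frac12pT\min(T,\tau)\le\varphi(p,\pi,T)\le\frac32pT\min(T,\tau)$.*

*(b) A minimizer $n\ge1$ satisfies $T/(n+1)\ge\tau$.*

*(c) If $\pi\le\alpha y+e$ with $\alpha\ge1$ and $y,e\ge0$, then for every $n$,*
$$\varphi(p,\pi,T)\le\sqrt\alpha\,\Big(\frac{pT^2}{2(n+1)}+ny\Big)+\tfrac32T\sqrt{pe}.$$

*Proof.* See Appendix A. □

**Weights and prices.** The formula has two parameters: a number $K\in\mathcal K=\{\kappa\varepsilon^{-2i}:0\le i\le\varepsilon^{-4}\}$, and a power of four $Q=q^2\ge1$. Note that $K=O_\varepsilon(\kappa)$. It also uses integer caps $X_j\ge\kappa$, specified below. We call $M_j$ *tight* if $X_j\le K$, and *loose* otherwise.

For $0\le r\le C$, put $z_r=r+\kappa$ and
$$p_j^r=\begin{cases}p_j&\text{if }X_j\le\max(K,r/\varepsilon),\\ 2^{-X_j^{20}}p_j&\text{otherwise,}\end{cases}\qquad\beta_r=\begin{cases}1&\text{if }r\le\varepsilon K,\\10&\text{otherwise.}\end{cases}$$
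For $r<C$, the *label* of $M_j$ at depth $r$ is $r'=r+1$ if $M_j$ is tight, and $r'=\max(r+1,X_j)$ if it is loose. Starting from $\Gamma_C(T)=\sum_jp_jT^2/2$, define for decreasing $r<C$
$$\pi_j(r)=\big\langle c_j+Qz_r^4\ell_j+\beta_{r'}\Gamma_{r'}(\ell_j)\big\rangle,\qquad\Gamma_r(T)=\sum_j\varphi(p_j^r,\pi_j(r),T).$$

Thus $\Gamma_r(T)$ estimates the cost of a time $T$ with $r$ channels unavailable. Each broadcast in that time pays for the deeper blocking that it causes. A loose message has a tiny weight at small depths because Section 5 will almost always serve it by other means.

Put $\tau_j(r)=\sqrt{\pi_j(r)/p_j^r}$, with $\pi_j(C)=\tau_j(C)=\infty$, and
$$\sigma_r(T)=\sum_jp_j^r\min(T,\tau_j(r)).$$
By downward induction, $\pi_j(r)$, $\Gamma_r$ and $\sigma_r$ are nondecreasing in $r$. Also, $\sigma_r(T)$ is nondecreasing in $T$, and $\sigma_r(T)/T$ is nonincreasing. Lemma 2(a) gives
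$$\tfrac12T\sigma_r(T)\le\Gamma_r(T)\le\tfrac32T\sigma_r(T).\tag{2}$$

**Caps.** The caps are defined once, using $(K,Q)=(\kappa,1)$. Let $X_j$ be the largest $r\in(\kappa,C]$ with $\sigma_r(\ell_j)\le z_r^{40}$, or $\kappa$ if there is none. This is not circular, since $\sigma_r$ depends only on the caps that exceed $r$. The cap is a nonincreasing function of the length.

At depths $r\ge K$, the weights, labels and factors $\beta$ are the same for $(K,Q)$ as for $(\kappa,1)$. So $\Gamma_r$ is there at most $Q$ times its value for $(\kappa,1)$. In particular,
$$\Gamma_{X_j}(\ell_j)\le\tfrac32Qz_{X_j}^{40}\ell_j\quad\text{for loose }M_j.\tag{3}$$

The next two lemmas assume (1) and the following property, which Lemma 5 will establish:
$$\sum_{j:\,X_j\le x}\sqrt{p_j\ell_j}\le2\sqrt x\quad\text{for all integers }x\ge\max(r,\kappa).\tag{$W_r$}$$

Let $e_j(r)$ be $c_j+Qz_r^4\ell_j$, increased by $10\Gamma_{X_j}(\ell_j)$ if the label of $M_j$ at depth $r$ exceeds $r+1$. Then
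$$\pi_j(r)\le(1+\kappa^{-2})\big(e_j(r)+\beta_{r+1}\Gamma_{r+1}(\ell_j)\big).\tag{4}$$

**Lemma 3 (Value of one more channel)** *Assume $(W_r)$. Then $\sum_j\sqrt{p_j^r\ell_j}\le z_r$. If $r<d\le C$, then also $\sum_j\sqrt{p_j^re_j(r)}\le qz_r^{22}$, and*
$$\sigma_r(T)\le qz_r^{23}+z_r^2\sqrt{\sigma_{r+1}(T)},\tag{5}$$
$$\sigma_r(T)\le z_r^{-10(d-r)}\sigma_d(T)+3qz_r^{23}.\tag{6}$$

*Proof.* The messages with $p_j^r=p_j$ have caps $O_\varepsilon(z_r)$. By $(W_r)$, (1) and (3), they contribute $O_\varepsilon(\sqrt{z_r})$ to the first sum and $O_\varepsilon(qz_r^{21})$ to the second. The other messages contribute $O(1)$ and $O(q)$, because of the factor $2^{-X_j^{20}}$.

The messages with $\ell_j>T$ contribute at most $\sum_jp_j^r\ell_j\le z_r^2$ to $\sigma_r(T)$. For the others, (2) and (4) give
$$p_j^r\tau_j(r)\le\sqrt{2p_j^re_j(r)}+\sqrt{30\,p_j^r\ell_j\,\sigma_{r+1}(T)}.$$
Summing proves (5). It follows that $\sigma_r\le z_r^{-10}\sigma_{r+1}+2qz_r^{23}$, and iterating this gives (6). □

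An interval $I$ is *$r$-covered* if at each time in $I$ at least $r$ jobs of length at least $|I|$ are running. A piece of depth $d$ is $d$-covered.

Define $\alpha_C=1$ and $\alpha_r=(1+1/\kappa)\sqrt{\beta_{r+1}\alpha_{r+1}}$. Then $1\le\alpha_r\le20$ for all $r$. The repeated square roots give $\alpha_r\le1+\varepsilon$ for $r\le\varepsilon K/2$.

**Lemma 4 (Cost of blocking)** *Assume $(W_r)$. In every aligned block:*

*(a) if $I$ is $r$-covered, then $\Gamma_r(|I|)\le\alpha_r\Omega(I)+qz_r^{24}|I|$;*

*(b) if a job $J$ has a piece $P$ of depth $d>r$, then $\Gamma_r(\ell_J)\le\kappa^{-5(d-r)}\Omega(P)+5qz_r^{23}\ell_J$.*

*Proof.* We use downward induction on $r$. For (b), apply (a) at depth $d$ to $P$. Since $\ell_J<2\kappa^2|P|$, this gives
$$\sigma_d(\ell_J)\le2\kappa^2\sigma_d(|P|)\le4\kappa^2\big(20\,\Omega(P)/|P|+qz_d^{24}\big).\tag{7}$$
Substituting in (6) and using (2) proves (b).

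For (a), let $T=|I|$, and let $\mathcal J$ be the set of jobs shorter than $T$ that are contained in $I$. Forget all services except those of $\mathcal J$. If $\ell_j<T$, the forgotten services of $M_j$ in $I$ lie within $2\ell_j$ of its right end. If $\ell_j\ge T$, all pairs together have area at most $\ell_jT$. So the newly opened pairs have $p^r$-weighted area at most $2z_r^2T$. When $r=C$, the set $\mathcal J$ is empty, and this proves (a).

Let $r<C$. Scan $\mathcal J$ in order. Call a job *primary* if it meets no earlier primary job, and *secondary* otherwise. Put
$$y_j=\big(\Gamma_{r+1}(\ell_j)-qz_{r+1}^{24}\ell_j\big)^+/\alpha_{r+1},$$
and note that $y_j\le\pi_j(r)$.

A primary job $J$ of $M_j$ is $(r+1)$-covered, so $y_j\le\Omega(J)$. A secondary job of $M_j$ has a piece $P$ of some depth $d\ge r+2$, so $y_j\le\kappa^{-5(d-r-1)}\Omega(P)$. Pieces of equal depth are disjoint. Hence these bounds for the secondary jobs sum to at most $2\kappa^{-5}\Omega(I)$.

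Inside each primary job $J$, add for every message the equally spaced services that attain $\Gamma_r(\ell_J)$. By (b), these values $\Gamma_r(\ell_J)$ sum to at most $\kappa^{-5}\Omega(I)+5qz_r^{23}T$. They pay for the added services, and for the pairs that remain open inside one primary job. The other open pairs have weighted area at most
$$\Omega(I)-\sum_{J\text{ primary}}\Omega(J)+2z_r^2T.$$
Let $n_j$ be the resulting number of services of $M_j$ in $I$. By (F1),
$$\sum_j\Big(\frac{p_j^rT^2}{2(n_j+1)}+n_jy_j\Big)\le(1+3\kappa^{-5})\Omega(I)+6qz_r^{23}T.$$

By (4), we may apply Lemma 2(c) with $\alpha=(1+\kappa^{-2})\beta_{r+1}\alpha_{r+1}$, $y=y_j$ and $e=2e_j(r)+20qz_{r+1}^{24}\ell_j$. By Lemma 3, the terms $\sqrt{p_j^re}$ sum to $O(qz_r^{22})$. This proves (a). □

**Lemma 5 (Caps are respected)** *Suppose $1/4\le\mathrm{OPT}\le1/2$. Then $(W_0)$ holds. Moreover, in $S_\xi$ and for every integer $x\ge\kappa$:*

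- *the jobs of cap at most $x$ have volume at most $(x+1)H$;*
- *those among them with a piece of depth above $2x$ have volume at most $2^{-1.5^x}H$.*

*Proof.* Take $(K,Q)=(\kappa,1)$. We prove the two volume bounds and $(W_x)$ by downward induction on $x$. For $x\ge C$, the volume bounds are trivial. For $x<C$, the property $(W_{x+1})$ makes Lemmas 3 and 4 available at all depths $d>x$.

Let $J$ have cap at most $x$. Then $\sigma_d(\ell_J)>z_d^{40}$ for all $d>x$. So (5) gives $\sigma_{d+1}(\ell_J)\ge\sigma_d(\ell_J)^{3/2}$ for $x<d<C$. By (7), a piece $P$ of $J$ of depth $d>x$ satisfies
$$\Omega(P)/|P|\ge\sqrt{\sigma_d(\ell_J)}\ge\kappa^{10\cdot1.5^{d-x}}.$$
Such pieces of depth $d$ therefore have total length at most $\kappa^{-10\cdot1.5^{d-x}}H$. The pieces of each depth $d\le x$ have total length at most $H$, and a job has fewer than $2\kappa^2$ pieces. Both volume bounds follow.

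Let $n_j$ be the number of jobs of $M_j$. By Cauchy–Schwarz and (F1), with sums over $X_j\le x$,
$$\Big(\sum\sqrt{p_j\ell_j}\Big)^2\le\sum\frac{p_jH}{n_j+1}\cdot\sum\frac{(n_j+1)\ell_j}{H}\le2(x+2)\le4x.\qquad\square$$

### 3.3 Upper bounds

We now build blocks that achieve $\Gamma_r$, assuming (1) and $(W_0)$.

**Dispatching.** Consider items with periods $\Theta_i$, durations $y_i$ and load $\nu=\sum_iy_i/\Theta_i\le1/2$. An item becomes *due* when a clock reaches a positive multiple of its period, and stays due until it is started. The dispatcher executes due items one at a time, without preemption, smallest period first. It has the following property.

**(D)** Once item $j$ is due and the item then in progress has ended, $j$ starts within time $4\nu\Theta_j$.

Indeed, during a wait $y$ only items with $\Theta_i\le\Theta_j$ are executed, each at most $2+y/\Theta_i$ times. Hence $y\le2\nu\Theta_j+\nu y$.

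**Fillers and gadgets.** We define two kinds of blocks by mutual recursion.

The *filler* $F_r(T)$ has length $T$ and *index* $r$. It is empty if $r=C$. Otherwise, let the integers $n_j$ attain $\Gamma_r(T)$. For each $j$ with $n_j\ge1$, dispatch the gadget $G_{j,r}$ with period $\Theta_j=T/(n_j+1)$, making it due only at the first $n_j$ multiples.

The *gadget* $G_{j,r}$ has one main job of $M_j$, which carries the label $r'$ of $M_j$ at depth $r$.

- If $r'\le\varepsilon K$, this job runs in parallel with $F_{r'}(\ell_j)$.
- If $r'>\varepsilon K$, the gadget is a *head* $F_{r'}(2\ell_j)$ followed by a *tail* $F_r(\ell_j)$. The job runs during the second half of the head.

The head and tail will be needed in Section 5. By Lemmas 2(b) and 3, the load in a filler is at most
$$\sum_j\frac{3\ell_j}{\tau_j(r)}\le\frac{3}{z_r^2}\sum_j\sqrt{p_j^r\ell_j}\le\frac3\kappa.\tag{8}$$
So the lengths of nested fillers decrease geometrically, and the recursion ends. Jobs that run together in $F_r(T)$ or $G_{j,r}$ have distinct labels in $(r,C]$.

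The *weighted cost* of such a block is its cost with one change. A pair open for $M_j$ has weight $p_j^d$, where $d$ is the largest index of a filler containing both its ends. If there is no such filler, we take $d=0$, except that we take $d=r$ when $G_{j,r}$ is considered alone.

**Lemma 6 (Fillers)** *The gadgets of $F_r(T)$ end by time $T$, and occupy at most half of each prefix of $[0,T]$. The weighted costs of $F_r(T)$ and $G_{j,r}$ are at most $(1+\varepsilon)\Gamma_r(T)$ and $(1+\varepsilon)\pi_j(r)$ respectively.*

*Proof.* The work that becomes due in $[0,t]$ is at most $\nu t$. The work that becomes due in $[t,T)$ is at most $\nu(T-t)$. The first bound gives the claim on prefixes. The second, applied at the start of the last busy period, shows that all gadgets end by $T$.

We bound the costs by induction along the recursion. The bound for a gadget with $r'\le\varepsilon K$ is immediate. Otherwise, since $gg'\le(g^2+g'^2)/2$, the pairs straddling the head and the tail at most double the cost of these two fillers. The gadget then costs at most
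$$c_j+2(1+\varepsilon)\big(\Gamma_{r'}(2\ell_j)+\Gamma_r(\ell_j)\big)\le c_j+10(1+\varepsilon)\Gamma_{r'}(\ell_j)\le(1+\varepsilon)\pi_j(r).$$

In $F_r(T)$, charge each pair inside a gadget to that gadget. The gadgets cost at most $(1+\varepsilon)\sum_jn_j\pi_j(r)$. If $n_j=0$, the remaining pairs of $M_j$ have area at most $T^2/2$.

If $n_j\ge1$, the main jobs of the gadgets $G_{j,r}$ cut $[0,T]$ into at most $n_j+1$ stretches. By (D), a stretch consists of part of the gadget in progress when $j$ became due, and at most $(1+5\nu)\Theta_j$ other time. The remaining open pairs thus have area at most
$$\tfrac12(n_j+1)(1+5\nu)^2\Theta_j^2+\nu T(1+5\nu)\Theta_j\le(1+\varepsilon)\frac{T^2}{2(n_j+1)}.\qquad\square$$

## 4 On finding a near-optimal plan

### 4.1 Plans

From now on, $K\in\mathcal K\setminus\{\kappa\}$ and $K^{60}\le Q\le2^{K^{16}}$. Put $R=\min(C,4\varepsilon^2K)$. For $r\le R$ we have $p_j^r=p_j^0$, $z_{r+1}\le K$ and $r+1\le\varepsilon K/2$. We shall need the condition
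$$\sigma_0(\infty)\le Q/K^3.\tag{9}$$

For $1\le r\le R$, let $T_r$ be the largest power of two with $\sigma_r(T_r)\le Q/K^3$, or $\infty$ if all powers qualify. Put $T_0=\infty$. The sequence $T_r$ is nonincreasing. A set of jobs is *admissible* if at most $R$ of them run together and, among any $r\ge1$ that run together, the shortest has length at most $T_r$.

A *plan* consists of two things:

- an admissible set of *regular jobs* of tight messages;
- a finite set of *instants*, which are services of duration zero, for any messages.

An instant of $M_j$ lying in the interior of exactly $r$ regular jobs has price $\pi_j(r)$. The cost of a plan is the sum of these prices, the broadcast costs of its regular jobs, and the $p^0$-weighted area of its open pairs.

Each message has a natural time scale
$$\theta_j=\max_{0\le r\le R}\min(\tau_j(r),T_r).$$
By (8) and (9),
$$\sum_j\ell_j/\theta_j\le1/\kappa,\qquad\sum_jp_j^0\theta_j\le Q/K^2.\tag{10}$$
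Let $r_j$ be the largest $r\le R$ with $\tau_j(r)\le\theta_j$. Then
$$\pi_j(r_j)\le p_j^0\theta_j^2,\qquad T_r\le\theta_j\ \text{ for }r_j<r\le R.\tag{11}$$

**Lemma 7 (Realizing a plan)** *Assume (1), $(W_0)$ and (9). A plan of cost $\Phi$ can be turned into a block of weighted cost at most $(1+O(\varepsilon))\Phi$, by inserting gadgets and fillers of total duration at most $12\Phi/Q$. At each time, the running regular jobs can be given labels at most $R$ so that all running jobs have distinct labels in $[1,C]$.*

*Proof.* **Construction.** Each instant will become a gadget. Since many instants may be close together, we also dispatch the following auxiliary items:

- for each $j$, the gadget $G_{j,r_j}$, whose period $\Theta_j$ is the least power of two that is at least $8K\theta_j$;
- for each finite $T_r$, the *drain* $F_r(T_r)$, with period $8KT_r$.

The load is at most $3/\kappa+1/8\le1/2$. Among equal periods, drains come first, by decreasing index. The dispatcher's clock runs only during inserted time.

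Follow the plan. At an instant of $M_i$ with price $\pi_i(r)$, interrupt it and proceed as follows.

1. Advance the clock by the duration of $G_{i,r}$, without letting time pass.
2. Dispatch until nothing is due.
3. Execute $G_{i,r}$.
4. Dispatch until nothing is due, then resume the plan.

During an interruption, the regular jobs already started keep running, and no new one starts.

**Feasibility.** By admissibility, at most $r-1$ regular jobs remain after the drain $F_r(T_r)$. All periods are powers of two. So when an item becomes due, all items of higher priority do too, and they are executed before it in the same interruption. Hence $F_r(T_r)$ starts with at most $r$ regular jobs running. By (11), an auxiliary $G_{j,r_j}$ starts with at most $r_j$. This proves the claim on labels, and with it feasibility.

**Cost.** The gadgets of step 3 last at most $3\Phi/Q$ in total. The final clock value $V$ therefore satisfies $V\le6\Phi/Q+V/2$, that is, $V\le12\Phi/Q$. By Lemma 6, (10) and (11), the auxiliary items cost $O(VQ/K^2)$. Each gadget of step 3 costs at most $1+\varepsilon$ times the price of its instant.

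It remains to count the open pairs that are not inside one inserted item. Cut time into stretches at the starts of the regular jobs of $M_j$ and of the main jobs of its inserted gadgets. In a stretch, call *exceptional* the item in progress when $j$ becomes due. By (D), the other inserted time in the stretch is at most $4\Theta_j$. Let $y$ be the inserted time in the stretch, and $g$ the plan time.

Suppose that the exceptional item lasts more than $\Theta_j$. Then $j$ was due and served before it in the same interruption. This follows from step 1 if the item comes from the plan, and from the divisibility of the periods otherwise. Moreover, $j$ is served again before the interruption ends. Hence $g=0$, and the pairs to be counted have area at most $4\Theta_jy$.

In all other stretches, $y\le5\Theta_j$. By (F3), their area is at most $(1+\varepsilon)g^2/2+O(\Theta_jy/\varepsilon)$.

The terms $g^2/2$ are paid by the plan. By (10), the other terms have total weight $O(\varepsilon^{-1}V\sum_jp_j^0\Theta_j)=O(\Phi/(\varepsilon K))\le\varepsilon\Phi$. □

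### 4.2 Existence of a good plan

Fix a power of two $s\le\min_j\ell_j/b$. For an integer offset $0\le\omega<\log b$, put $s_h=2^\omega b^hs$. A *node* of level $h$ is a half-open interval between consecutive multiples of $s_h$. If $h\ge1$, it has $b$ *children*, of level $h-1$.

A job has *band* $h$ if its length lies in $[s_{h-1},s_h)$. It is *tidy* if it is then a union of children of one node of level $h$. A plan is tidy if its regular jobs are.

Define $h(j)$ by $s_{h(j)-1}\le\theta_j<s_{h(j)}$. We shall need the condition
$$\sum_jp_j^0\big(s_{h(j)-1}+\theta_j^2/s_{h(j)}\big)\le\varepsilon.\tag{12}$$
A choice of scaling, $K$, $Q$ and $\omega$ is *valid* if (1), $(W_0)$, (9) and (12) hold.

A plan almost ignores the loose messages. Their real cost is measured by the convex program
$$B=\min_{f>0}\Big\{\sum_{j\text{ loose}}\frac{p_j}{2f_j}+c_jf_j\ :\ \sum_{K<X_j\le x}\ell_jf_j\le(1-4\varepsilon)x\ \text{ for }K<x\le C\Big\},$$
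with $B=0$ if no message is loose.

Here and in Section 5 we use a rapidly decreasing sequence of rates. For a power of two $x\ge\kappa$, let $\lambda_k=x^{-5\cdot2^k}$ for $k\ge1$, and let $L=20\log x$. Then
$$(2x\lambda_k)^5\le\lambda_{k+1}^2,\qquad\lambda_{L+1}\le2^{-x^{20}},\qquad\sum_k\lambda_k\le\varepsilon.\tag{13}$$

**Lemma 8 (Structure)** *If $1/4\le\mathrm{OPT}\le1/2$, then some valid choice of $K$, $Q$ and $\omega$ admits a tidy plan on $[0,H]$ whose cost $\Phi$ satisfies $\Phi/H+B\le\mathrm{OPT}+O(\varepsilon)$.*

*Proof.* We start from $S_\xi$ and *mark* a set of tight jobs of very small volume. These jobs, and some of their neighbors, will become instants.

**The grid.** Let $Y$ be a power of two above $b\max_j\ell_j$, and choose $\xi$ and $\omega$ uniformly. A job of $M_j$ with band $h$ can be untidy only if $s_{h-1}>u_j$ or if it crosses a multiple of $s_h$. This has probability $O(\log\kappa/\log b)$. Whenever (9) holds, (10) shows that the left side of (12) has expectation $O(Q/\log b)$.

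The number of pairs $(K,Q)$ does not depend on $b$. By Lemma 5 and Markov's inequality, for $b$ large we can thus fix $\xi$ and $\omega$ with two properties for all these pairs. First, (9) implies (12). Second, the untidy tight jobs have volume at most $2^{-K^{17}}H$.

**The choice of $K$.** The ranges $(\varepsilon^2K,K]$ are disjoint. Choose $K$ so that the *middle* messages, those with caps in this range, account for at most $\varepsilon^4H$ of the cost. Mark the following jobs:

- the untidy tight jobs;
- the middle jobs with a piece of depth above $2K$;
- the other tight jobs with a piece of depth above $2\varepsilon^2K$.

Now at most $2K$ unmarked middle jobs run together, and at most $2\varepsilon^2K$ other unmarked tight jobs do.

**Thinning the middle jobs.** Use (13) with $x=K$. In independent layers $k=0,\dots,L+1$, sample each middle job independently, with probability $\varepsilon^3$ in layer 0 and $\lambda_k$ in layer $k\ge1$.

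In a layer $k\le L$, *reject* a sampled unmarked job if the number of sampled unmarked jobs running at its start exceeds a quota. The quota is $\varepsilon^2K$ for $k=0$, and 5 otherwise. The last layer rejects nothing. Keep the jobs that are sampled and not rejected in some layer, and delete the other middle jobs. Then mark those sampled in the last layer. The number of unmarked tight jobs running together is now at most $3\varepsilon^2K+5L$, and hence at most $R$.

Fix a middle message and a time $t$. Say that a layer *fails* if it rejects its first sampled job of this message with service after $t$. Conditioning on which job is first only removes other jobs from the sample. So layer 0 fails with probability at most $2^{-\varepsilon^2K}\le\lambda_1^2$, by Chernoff's bound. A layer $k\ge1$ fails with probability at most $(2K\lambda_k)^5\le\lambda_{k+1}^2$.

Sampling at rate $\lambda$ multiplies the expected area of open pairs by at most $2/\lambda$. Indeed, if the $g_i$ are the gaps between services, then $\sum_{i,i'}g_ig_{i'}(1-\lambda)^{|i-i'|}\le(2/\lambda)\sum_ig_i^2$. A request needs layer $k\ge1$ only if the independent layer $k-1$ fails. The expected cost of the middle messages is therefore at most $(2\varepsilon^{-3}+2\sum_k\lambda_k)\varepsilon^4H=O(\varepsilon H)$.

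Fix an outcome in which this cost and the volume of the last layer are both at most three times their expectations. Call the resulting aligned block $S$. Its cost is at most $(\mathrm{OPT}+O(\varepsilon))H\le H$. From now on, $\Omega$ and the depths refer to $S$. Lemma 4(a) with $I=[0,H]$ gives (9) for every allowed $Q$, so the choice is valid.

**The choice of $Q$.** Call an unmarked tight job *$Q$-heavy* if $\Omega(J)>Q\ell_J/K^8$. The values $\Omega(J)$ of the unmarked tight jobs sum to at most $RH$. Summing a geometric series for each job gives
$$\sum_QQ\cdot\operatorname{vol}(Q\text{-heavy jobs})\le K^9H.$$
There are more than $K^{15}$ allowed values of $Q$. Choose one for which the heavy volume is at most $H/(QK^6)$, and mark the heavy jobs. With Lemma 5 and (13), the total marked volume is $O(H/(QK^6))$.

The unmarked tight jobs are now admissible. Indeed, suppose that $r$ of them run together, and let $J$ be the last of them in the order. Some piece of $J$ is $r$-covered. As in (7),
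$$\sigma_r(2\ell_J)=O\big(\kappa^4\Omega(J)/\ell_J+\kappa^2qK^{24}\big)=O(Q/K^4).$$
Hence $\ell_J\le T_r$.

**The plan.** Scan the tight jobs in order. A job is *secondary* if it meets an earlier primary job. Otherwise it is *primary* if it is marked, and *regular* if it is not.

The regular jobs are unmarked, hence tidy and admissible. Those that meet a primary job precede it in the order. An unmarked secondary job lies in the threefold enlargement of a primary job, and at most $R$ such jobs run together. So the non-regular jobs have total volume $v=O(H/(QK^5))$.

We create four kinds of instants.

1. Replace each primary job $J$ of $M_j$ by an instant inside a piece of $J$ covered by the fewest regular jobs, say $r$. Then $J$ is $(r+1)$-covered. By Lemma 4(a), the price is at most $(1+O(\varepsilon))(c_j+\Omega(J))+O(QK^4\ell_j)$.

2. Replace each secondary job of $M_j$ by an instant inside one of its pieces $P$ that an earlier primary job covers. If $r$ regular jobs cover $P$, its depth is some $d\ge r+2$. By Lemma 4(b), the price is at most $(1+\varepsilon)c_j+2\kappa^{-5(d-r-1)}\Omega(P)+O(QK^4\ell_j)$. Overlapping chosen pieces have the same $r$, so those with the same $d-r$ are disjoint. The terms in $\Omega(P)$ thus sum to at most $\varepsilon H$.

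3. For each primary job $J$, let $r$ be the largest number of regular jobs running at a time in $J$. Then $r<C$ and $\ell_J\le T_r$. Add inside $J$ the equally spaced instants that attain $\Gamma_r(\ell_J)\le Q\ell_J$. This amount pays for them and for the pairs left open inside $J$.

4. Give each loose message an instant at every multiple of $\tau_j(R)$. These instants and all open pairs of loose messages cost at most $\frac32H\sum_{\text{loose}}\sqrt{p_j^0\pi_j(R)}$. By (1), (3) and $(W_0)$, this is at most $q2^{-K^{19}}H\le\varepsilon H$.

The services of the tight jobs have moved slightly. Those of regular jobs move by at most $u_j$. By (F2) and $(W_0)$, this costs $O(KH/\kappa^2)\le\varepsilon H$. The others move right by at most $2\ell_j$. A gap between consecutive sorted services grows by at most the displacement of its right end. So, by (F3) and $p_j\ell_j\le4K$, these moves cost a factor $1+\varepsilon$ and an additive term $O(Kv/\varepsilon)$.

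Since $QK^4v=O(H/K)$, we obtain
$$\Phi\le(1+O(\varepsilon))\Phi_1+O(\varepsilon H).$$
Here $\Phi_1$ is the part of the cost of $S$ due to the tight messages, or to pairs of loose messages inside one primary job.

Finally, let $n_j$ count the jobs of a loose message. By Lemma 5, the rates $f_j=(1-5\varepsilon)(n_j+1)/H$ are feasible for $B$. Apply (F1) to the times outside the primary jobs. It gives $BH\le(1+O(\varepsilon))(\operatorname{cost}(S)-\Phi_1)+\varepsilon H$. Adding the two bounds proves the lemma. □

### 4.3 Computing a plan

The services of $M_j$ will be decided in the nodes of level $h(j)$. Its jobs may be much shorter than these nodes, and must then be passed down the tree. We need a small family of descriptions for the jobs in transit.

A multiset of lengths $\mathbf m$ *packs into* $\mathbf n$ if its elements can be distributed among elements of $\mathbf n$ of the same mantissa, without exceeding their lengths. This relation is transitive. Let $V_{\mathbf m}(\ell)$ be the total length of the elements of $\mathbf m$ that are at least $\ell$ and have the mantissa of $\ell$. Put $D=2+\lceil\log m\rceil$.

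**Lemma 9 (Profiles)** *(a) $\mathbf m$ packs into $\mathbf n$ if and only if $V_{\mathbf m}\le V_{\mathbf n}$.*

*(b) Consider the multisets of message lengths in $[s_h/(bm),s_h)$ with volume at most $Rs_h$. One can list polynomially many of them, called profiles of level $h$, with the following property. For each such multiset $\mathbf m$, some profile $\mathbf n$ packs into $\mathbf m$, and $\mathbf m$ packs into $\mathbf n$ after deleting at most a fraction $1/(bD)$ of its volume.*

*Proof.* Treat each mantissa separately, so that the lengths divide one another. Pack $\mathbf m$ greedily by decreasing length. When an element of length $\ell$ does not fit, all elements of $\mathbf n$ of length at least $\ell$ are full. Applying this to the last element left out shows that the volume left out is at most $\max_\ell(V_{\mathbf m}(\ell)-V_{\mathbf n}(\ell))^+$. This gives one direction of (a), and the other is clear.

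For (b), let $V>0$ be the volume of $\mathbf m$ with mantissa $a$. Choose $\mu=a2^e$ with $V/(2bD)<\mu\le V/(bD)$, and set
$$V_{\mathbf n}(\ell)=\mu\lfloor V_{\mathbf m}(\ell)/\mu\rfloor.$$
One of $\ell$ and $\mu$ divides the other, so this number is a multiple of $\ell$. It therefore defines a multiset $\mathbf n$, which uses only lengths of $\mathbf m$. Both packing claims follow from the first paragraph.

There are $O(\log(bmR))$ choices of $\mu$. The sequence $V_{\mathbf n}/\mu$ is monotone, has $O(\log(bm))$ terms, and takes integer values at most $2bD$. There are only $2^{O(bD)}$ such sequences. This is polynomial in $m$, and the number of mantissas is constant. □

Let $h^*$ be the largest level with $s_{h^*}\le H$. For $H$ large, it exceeds every $h(j)$.

**Lemma 10 (Dynamic program)** *For a valid choice, one can compute in polynomial time a number $A^*$ and a description of a plan on $[0,s_{h^*}]$ of cost at most $(A^*+O(\varepsilon))s_{h^*}$. If some tidy plan on $[0,H]$ has cost $\Phi$, then $A^*\le(1+\varepsilon)\Phi/H+O(\varepsilon)$.*

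*Proof.* **The table.** A *slot* is an interval reserved for regular jobs, shaped like a tidy job. The entry $A(h,r,\mathbf n)$ concerns a node of level $h$ that is covered by $r\le R$ slots of higher bands and must provide room for the profile $\mathbf n$. At level 0, only the empty profile exists, and the value is 0. At level $h\ge1$, we minimize over four choices.

1. Choose slots of band $h$ in the node. Whenever $i\ge1$ of them overlap, we require $r+i\le R$, and that the shortest have length at most $T_{r+i}$.
2. Choose a profile $\mathbf n_c$ for each child $c$. Let $r_c$ be $r$ plus the number of new slots covering $c$.
3. For each message with $h(j)=h$ and each child $c$, choose at most one service, recorded at the left end of $c$. It may be an instant, priced at depth $r$ plus the number of new slots crossing that point. For a tight message, it may instead be a job. A job of band $h$ is sent to a slot of its own length starting there. A job of lower band is sent to $c$; this is allowed only if $\ell_j\ge s_{h-1}/(bm)$.
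4. Send each element of $\mathbf n$ to a new slot or to a child.

What is sent to a child $c$ must pack into $\mathbf n_c$, and what is sent to a slot must pack into that slot. The value is $\sum_cA(h-1,r_c,\mathbf n_c)$, plus the prices, broadcast costs and weighted open pairs in the node of the messages of step 3. We set $A^*=A(h^*,0,\emptyset)/s_{h^*}$.

Steps 1 and 2 have polynomially many outcomes. For each outcome, process the messages and the elements of $\mathbf n$ one mantissa at a time, by decreasing length. Each has a constant number of options. By Lemma 9(a), it suffices to remember the volume of the current mantissa received by each child and each slot. These are constantly many numbers, each with polynomially many possible values. So the table is computed in polynomial time.

**From the table to a plan.** Unfold an optimal choice from the root. The jobs received by a node are packed into the elements of its profile, and follow those elements. The jobs that reach a slot are placed in it one after another. Step 1 makes the set of all slots admissible, so the set of jobs is admissible too. No instant costs more than it was charged.

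Add an instant of $M_j$ at each multiple of $s_{h(j)}$. The slots crossing such a point are longer than $\theta_j$. By (11), there are at most $r_j$ of them, and the price is at most $p_j^0\theta_j^2$. Each job starts within $s_{h(j)-1}$ of its recorded service. The cost bound now follows from (F2) and (12).

**From a tidy plan to the table.** Make every regular job a slot. For each message, keep only its first service in each node of level $h(j)-1$. Record that service at the left end of the node, and move it there if it is an instant. Drop the instants that land on a multiple of $s_{h(j)}$, since they are useless to the table. No price increases, and by (F2) and (12) the pairs cost $O(\varepsilon H)$ more.

A kept job of $M_j$ is *pending* in the nodes that contain it and have level between its band and $h(j)-1$. To *evict* it is to replace it by an instant at its recorded service, while keeping its slot. If that instant is priced at depth $r$, then $r$ longer slots cover the job, so $\ell_j\le T_{r+1}$. The price is therefore at most $(1+\varepsilon)c_j+O(QK^4\ell_j)$.

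First evict all pending jobs with $\ell_j<s_{h(j)-1}/(bm)$. Their volume is at most $H/b$. Every remaining job is pending in at most $D$ nodes.

Now process the nodes bottom-up. At a node, let $\mathbf m$ consist of the surviving pending jobs. Take the profile $\mathbf n$ of Lemma 9(b), and evict jobs so that the survivors pack into $\mathbf n$. Each element of $\mathbf n$ is packed into some job of $\mathbf m$. Send it to the slot of that job if the job has the current band, and otherwise to the child containing the job. By transitivity, all packing constraints hold.

An eviction changes only a choice made at a higher level. These evictions have total volume at most $D\cdot RH/(bD)=RH/b$. For $b$ large, all evictions thus cost $O(\varepsilon H)$, beyond the factor $1+\varepsilon$ on the $c_j$. Averaging over the nodes of level $h^*$ gives the bound on $A^*$. □

## 5 A multi-channel approximation scheme

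**Theorem 11** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm which, given $C$ and messages with rational lengths, probabilities and costs, outputs a description of a schedule $S$ on $C$ channels such that*
$$E[\mathrm{COST}(S)]\le(1+\varepsilon)\,\mathrm{OPT}.$$
*The schedule is always feasible. Its broadcasts can be generated in chronological order, in expected amortized polynomial time each.*

**Corollary 12** *For every fixed $C$ and $\varepsilon$, the algorithm can be made deterministic, with a periodic schedule.*

*Proof.* **Design of the algorithm.** Take a valid choice, and apply Lemma 7 to the plan of Lemma 10. Append one broadcast of each message, consecutively and with label 1. Repeat the result forever. By (F3) and the size of $H$, this periodic schedule $\Pi$ has weighted cost at most $(1+O(\varepsilon))A^*+O(\varepsilon)$ per unit of time.

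For tight messages, the weighted cost is the true cost. For loose messages, we superimpose periodic streams on $\Pi$.

Let $M_j$ be loose. Its *pauses* are the inclusion-maximal heads in $\Pi$ among those with index in $[\varepsilon X_j,X_j)$. The *clock* of $M_j$ runs outside its pauses and stops during them. Its *group* is the least power of two $x\ge X_j$, which determines $\lambda_k$ and $L$ as in (13).

Let $f$ be a rational solution of the program $B$, optimal within a factor $1+\varepsilon$. Message $M_j$ has one stream in each layer $k=0,\dots,L$. The rate is $f_j$ in layer 0, and $\lambda_kf_j$ in layer $k\ge1$.

A stream proposes *candidates*, equally spaced on the clock of $M_j$, with an independent uniform phase. The phases are multiples of a unit $\gamma\le\varepsilon/\max_jf_j$ that divides all lengths and stream periods. A candidate is proposed at the first time its clock value is reached, and is *active* for the next $\ell_j$ units of clock time. It is broadcast if the following test succeeds when it is proposed.

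- **Layer 0.** For every integer $y\in[X_j,C]$, at most $(1-2\varepsilon)y$ layer-0 candidates of cap at most $y$ are active.
- **Layer $k\ge1$.** At most 5 candidates of this layer and group are active.

Both counts include the candidate itself.

**Lemma 13 (Analysis of the streams)** *For a valid choice with $A^*+B\le2$, the union of $\Pi$ and the accepted candidates is feasible. Its expected cost is at most $A^*+B+c_0\varepsilon$, for an absolute constant $c_0$.*

**Description of the algorithm.** If $C\ge m/\varepsilon$, use Section 3.1. Otherwise:

1. Enumerate the scalings, compute their caps, and enumerate $K$, $Q$ and $\omega$. Keep the valid choices.
2. For each choice, compute $A^*$ and solve the program $B$ within a factor $1+\varepsilon$. Discard the choice if the two values sum to more than 2.
3. Select the choice whose bound from Lemma 13 is smallest in the original units. Draw the phases. Output the table, the prices, the rates and the phases.

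**Analysis of the performance ratio.** Consider the scaling with $1/4\le\mathrm{OPT}\le1/2$. By Lemmas 8 and 10, some valid choice has $A^*+B\le\mathrm{OPT}+O(\varepsilon)$. Its bound is $(1+O(\varepsilon))\mathrm{OPT}$, and the selected bound is no larger. Dividing $\varepsilon$ by a constant gives the theorem. The running time is examined in Appendix B.

For the corollary, take $\kappa\ge C$. Then no message is loose, and the schedule is $\Pi$ (or the periodic schedule of Section 3.1). □

*Proof of Lemma 13.* **Feasibility.** Consider a time at which some stream job runs. Let $M_j$ be the message of such a job with the largest cap $X$. A running candidate is active. Looking at the last one proposed in each layer, we see that at most $(1-2\varepsilon)X$ jobs of layer 0 are running, and $O(\log^2X)$ jobs of the other layers.

No running job of $\Pi$ has a label in $[\varepsilon X,X)$. Suppose that one did. Its message $M_i$ would have cap less than $X$, so $\ell_i>\ell_j$. The job would occupy the second half of a head of length $2\ell_i$, inside a pause of $M_j$. But a stream job of $M_j$ never starts in the interior of a pause, and one started earlier ends within the first half of that head.

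The labels are distinct, so $\Pi$ runs at most $\varepsilon X+C-X+1$ jobs. Since $X>\kappa$ is large, the total is at most $C$.

**Rejections.** Fix a loose message $M_j$ of group $x$, and condition on the phase of one of its streams. This fixes the times of its candidates. At such a time, the number of active candidates of any other stream is a constant plus a Bernoulli variable. These variables are independent, and each number has mean at most the length times the rate. The conditioned stream exceeds its own such bound by at most one.

By Chernoff's bound, a given candidate of layer 0 is rejected with probability at most $\sum_{y\ge X_j}e^{-\varepsilon^2y/3}\le\lambda_1^2$. In a layer $k\ge1$, each stream has at most one active candidate. So the probability of rejection is at most $(x\lambda_k)^5\le\lambda_{k+1}^2$.

Let $t<t'$ be at distance $y$ on the clock of $M_j$. Consider the first layer whose first candidate after $t$ is accepted. By (13), there is no such layer with probability at most $2^{-X_j^{20}}$. The streams therefore leave $(t,t')$ open with probability at most $\zeta(y)+2^{-X_j^{20}}$, where
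$$\zeta(y)=\big(1-f_j(y-\gamma)\big)^++\sum_{k=1}^L\lambda_k^2\,\mathbf 1\big[y\le1/(\lambda_kf_j)\big].$$
The function $\zeta$ is nonincreasing, and $\int_0^\infty\zeta\le(1+O(\varepsilon))/(2f_j)$.

**Pauses.** We claim that an interval with unpaused time $y$ has length $O(y)$ outside a single pause.

Each pause is followed by a tail half as long. The time in that tail not occupied by its gadgets is unpaused. By Lemma 6, this time makes up at least half of each prefix of the tail. Such times are disjoint for distinct pauses. Hence the pauses that meet the interval and whose tails end in it have total length at most $4y$. After the first other pause, the rest of the interval is a prefix of its tail, and has length at most $2y$. This proves the claim.

Consider now the pairs at clock distance at most $y$ that are not inside one pause. Those with both ends unpaused have area at most $y$ per unit of time. To count the others, cover them by the windows of clock values $[iy,(i+2)y]$, $i\in\mathbb N$. By the claim, their area in a window is $O(y)$ times its paused time. By Lemma 7, the paused fraction of time is $O(1/Q)$. So the pairs considered have area at most $(1+O(\varepsilon))y$ per unit of time.

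**Cost.** Only pairs that are open in $\Pi$ can be open in the union. Those inside one pause have the full weight $p_j$ in the weighted cost of $\Pi$. Every other pair has weight at least $2^{-X_j^{20}}p_j$ there, which pays for the second term of its probability. By the previous paragraph, the term $\zeta$ costs at most $(1+O(\varepsilon))p_j/(2f_j)$ per unit of time. The streams of $M_j$ have broadcast cost at most $(1+\varepsilon)c_jf_j$ per unit of time.

All data are rational, so each of the finitely many outcomes is eventually periodic. Expectations and long-run averages can therefore be exchanged. Summing over the loose messages and adding the weighted cost of $\Pi$ proves the lemma. □

**Remark** ▶ We leave open whether the scheme can be derandomized when $C$ is part of the input, and whether the exponent of its running time can be made independent of $\varepsilon$. ◀

## Appendix A: Omitted proofs

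*Proof of Lemma 1.* Take a schedule of cost at most $\mathrm{OPT}+\varepsilon$, and cut time into windows of length $H_0$. In some window, $\Omega$ plus the cost of the jobs starting there is at most $(\mathrm{OPT}+2\varepsilon)H_0$. Keep these jobs, stretch time by $(1+\kappa^{-2})^2$, and translate the window so that it begins at $\xi$.

The stretched interval of a job has length at least $\ell_j+u_j$, where $\ell_j$ is the rounded length. Take its left end as the service, and start the job at the next multiple of $u_j$.

Choose $H_0$ so that the stretched window has length $H-Y-2\max_j\ell_j$. Extending it to $[0,H]$ lengthens only the first and last gaps of each message. By (F3), this costs a factor $1+\varepsilon$ and an additive term independent of $H$. □

*Proof of Lemma 2.* For the upper bound in (a), take $n=0$ or $n=\lfloor T/\tau\rfloor$. For the lower bound, $n=0$ gives $pT^2/2$, and any $n\ge1$ gives at least $pT^2/(4n)+np\tau^2\ge pT\tau$.

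Comparing a minimizer $n\ge1$ with $n-1$ gives $n\pi\le pT^2/(2(n+1))$. This implies (b). It also shows that $\pi\,\partial\varphi/\partial\pi\le\varphi/2$ wherever the derivative exists. Hence $\varphi(p,\alpha y,T)\le\sqrt\alpha\,\varphi(p,y,T)$ for $y>0$.

If $e>0$, replace a minimizer for the price $\alpha y$ by its minimum with $\lfloor T\sqrt{p/e}\rfloor$. This adds at most $\frac12T\sqrt{pe}$ to the first term, and the extra price $e$ costs at most $T\sqrt{pe}$. This proves (c) for $y>0$. For $y=0$, it follows from (a). □

## Appendix B: Analysis of the time complexity

**Numbers.** Since $C<m/\varepsilon$, the weights $p_j^r$ and the rates $\lambda_k$ have polynomially many bits. The prices are rounded and $\Gamma_r\le\Gamma_C$, so the prices have polynomially many bits too. All requirements on $H$ are then met with polynomially many bits, and there are polynomially many levels. The programs $\mathrm{LB}_0$ and $B$ become linear programs once the reciprocal function is interpolated at the powers of $1+\varepsilon$.

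A single square root is compared with a rational by squaring. In a sum of square roots, we round each root up to a power of two, writing $p_j^r\tau_j(r)$ as $\sqrt{p_j^r\pi_j(r)}$. This preserves monotonicity and changes the sum by a factor of at most 2. We use these rounded sums to compute $X_j$ and $T_r$, and we relax the validity tests by the same factor. For $\kappa$ large, every estimate above has this much slack.

**Generating the schedule.** The table is unfolded depth-first, and a node receives at most $m$ jobs. A node of level at least $\min_jh(j)$ begins with an instant. A lower node is skipped if it receives no job. So the next event of the plan is found in polynomial time.

Fillers are nested to polynomial depth. Each dispatcher stores its due items and jumps directly to its next event. Every gadget contains a broadcast. Only a constant number of drains can be dispatched in a row. Indeed, by the calculation for (D), a drain of largest period occurs at most four times in such a run, and one concludes by induction on the number of periods.

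Each candidate is tested in polynomial time and is accepted with probability at least $1/2$. Starting times are reported as delays from the previous broadcast. The expected amortized time per broadcast is therefore polynomial.
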